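# On the Number of Neurons Needed for Pattern Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a query of $k$ tokens has occurred in a context of $n$ tokens is the basic step of N-gram recall and of shift-invariant template detection. A convolutional layer does it with two threshold neurons per position. Golovnev, Göös, Reichman and Shinkar asked whether linearly many neurons are necessary, and left this open even for one hidden layer. For $k=n/2$, their lower bound is a constant. We prove that one hidden layer needs $\Theta(n-k+1)$ neurons whenever $k=\Omega(n)$, for threshold or ReLU activations and arbitrary real weights. At $k=n/2$, threshold networks of any depth need $\tilde\Omega(n^{2/3})$ neurons, whereas $\tilde O(\sqrt n)$ ReLU neurons suffice. Finally, $\tilde O(n/k)$ randomized, adaptively chosen linear measurements solve the task. This closes the exponential gap that the same authors left in its communication complexity.

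| Resource at $k=n/2$ | Previous bounds [9] | This work |
|---|---|---|
| Threshold neurons, one hidden layer | $\Omega(1)$, $O(n)$ | $\Theta(n)$ |
| ReLU neurons, one hidden layer | not considered | $\Theta(n)$ |
| Threshold neurons, any depth | $\Omega(1)$, $O(n)$ | $\tilde\Omega(n^{2/3})$ |
| ReLU neurons, any depth | not considered | $\tilde O(\sqrt n)$ |
| Randomized communication, worst partition | $\Omega(\log\log n)$, $\tilde O(\sqrt n)$ | $\log^{O(1)}n$ |

*Table 1: Summary of results. A tilde hides powers of $\log n$.*

## 1 Introduction

Many tasks require a model to find one part of its input inside another. A language model completes a phrase by locating an earlier copy of it, and a visual system searches a scene for a template. The standard solutions repeat a comparison at every location. Weight sharing makes this cheap in parameters, but the number of neurons grows with the number of locations. It is natural to ask whether a network with unrestricted weights can avoid the repetition.

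Golovnev, Göös, Reichman and Shinkar [9] studied this question for exact string matching. They proved nearly linear lower bounds for very short patterns, but their bounds decay to a constant as the pattern length approaches the context length. They posed the problem of proving an $\Omega(n)$ bound, even at depth two, or else building a threshold network with $o(n)$ neurons.

The difficulty comes from large weights. A single neuron with weights $1,2,4,\dots$ compares two strings of any length, so there is no a priori limit on how much of the context one neuron can check.

We show that this power cannot be shared between locations. If a neuron often comes close to its threshold on matches at two different positions, then, at that resolution, its weighted sum carries few bits about the context. Our contributions are as follows.

- We resolve the depth-two question of [9]. For $k=\Omega(n)$, the convolutional solution has the optimal number of neurons up to a constant factor. It is optimal up to a factor $O(\log^2(2n/k))$ for all $k\ge2\log n$ (Theorem 1).
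- We prove polynomial lower bounds for threshold networks of unrestricted depth. They are tight when there are at most $(n/\log^2n)^{2/3}$ locations (Theorem 2).
- We construct deep ReLU networks with $\tilde O(n/k+\sqrt n)$ neurons. At $k=n/2$, they are polynomially smaller than every threshold network and every ReLU network with one hidden layer (Theorem 3).
- We show that $\tilde O(n/k)$ adaptive random measurements suffice (Theorem 4). This confirms the conjecture of [9] that long patterns are easy for communication protocols.

## 2 Related Works

**Counting neurons.** Legenstein and Maass [12] proposed studying pattern detection through the size of neural circuits. Lower bounds on the number of threshold neurons usually come from two-party arguments [10, 17]. For string matching, the best bounds we know of are those of [9]: $\Omega(n\log\log k/(k\log n))$ and $\Omega(\sqrt{n/k})$. Kane and Williams [11] use Littlewood–Offord estimates with random restrictions against shallow threshold circuits. Recent work counts neurons in sigmoid networks [13] and in ReLU networks for the maximum function [19]. Our Lemma 1 is the standard dissociated-set argument of inverse Littlewood–Offord theory [20]. The new step is to apply it at two shifts and deconvolve.

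**Recall in sequence models.** Associative recall accounts for much of the gap between attention and its cheaper alternatives [3], and recurrent models need a large state to solve it [4]. Li, Zhang, Huang and Oymak [14] identify an N-gram by the output of a convolutional filter, and retain filter outputs at regularly spaced landmarks. Theorem 3 uses both devices, together with a reduction from sampled text indexing to range searching [7].

**Sketching and communication.** One-way sketches for pattern matching are studied in [5], and linear fingerprints for cyclic shifts in [2]. For an arbitrary partition of the input and $k\ge\sqrt n$, the protocol of [9] costs $\tilde O(\sqrt n)$ bits. Theorem 4 uses norm sketches [1] and sampling by squared magnitude [15]. Eliminating one of two candidate positions by comparing the pattern with its own shift goes back to Vishkin [21]. We show that one random pair can eliminate an inverse-polylogarithmic fraction of all candidates.

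## 3 Problem Setup

We write $[n]=\{0,\dots,n-1\}$ and take $n\ge2$. Logarithms and entropies $H(\cdot)$ are in base two. The letters $c,C$ denote positive absolute constants that may change between uses. Vectors are extended by zero to all integer indices, and $T^s$ is the delay $(T^su)_i=u_{i-s}$.

### 3.1 The Matching Task

A *context* is a string $x\in\{0,1\}^n$ and a *pattern* is a string $y\in\{0,1\}^k$, where $k\le n$. There are $m=n-k+1$ shifts. For $s\in[m]$, the window at $s$ is $x^{(s)}=(x_s,\dots,x_{s+k-1})$.

**Definition 1 (Pattern matching).** A shift $s$ is an *occurrence* if $x^{(s)}=y$. The function $\mathrm{SM}_{n,k}(x,y)$ equals $1$ if there is an occurrence and $0$ otherwise.

### 3.2 Network Models

All weights are arbitrary real numbers. A network *computes* a function if it is correct on every Boolean input.

**Definition 2 (Shallow networks).** For $g=1,\dots,S$, let
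$$h_g(x,y)=\langle w_g,x\rangle+\langle u_g,y\rangle-\theta_g,\qquad G_g=\mathbf 1[h_g\ge0].$$
A *shallow threshold network* of width $S$ outputs
$$\mathbf 1\big[\langle a,x\rangle+F(y,G_1,\dots,G_S)\ge0\big],$$
where $F$ is any real function. A *shallow ReLU network* of width $S$ outputs
$$\mathbf 1\Big[\langle a,x\rangle+\langle b,y\rangle+\sum_g\alpha_g\max(h_g,0)\ge\theta\Big].$$

The first class contains all depth-two threshold circuits, including those with wires from the inputs to the output. Since $F$ is arbitrary, it also contains every layered network whose first layer consists of $S$ threshold neurons.

**Definition 3 (Deep networks).** A *threshold network* of size $S$ is a sequence of $S$ neurons. Each applies $\mathbf 1[\,\cdot\ge0]$ to an affine function of the inputs and the earlier neurons, and the last one is the output. A *ReLU network* is the same, except that all neurons before the last apply $\max(\cdot,0)$.

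## 4 Provable Cost of Matching with Fixed Weights

We begin with the convolutional solution. The integer $\Delta_s=\sum_{i\in[k]}2^i(x_{s+i}-y_i)$ vanishes exactly at occurrences. Hence $\mathrm{SM}_{n,k}=1$ if and only if
$$\sum_{s\in[m]}\big(\mathbf 1[\Delta_s\ge0]+\mathbf 1[\Delta_s\le0]\big)\ge m+1.$$
This uses $2m$ hidden neurons, as in the upper bound of [9]. Similarly, three ReLUs per shift compute $\max(1-|\Delta_s|,0)$.

**One hidden layer.** Our main result shows that dense connections and unrestricted weights save very little.

**Theorem 1 (Shallow networks).** *Let $2\log n\le k\le n$.*

- *Every shallow threshold network computing $\mathrm{SM}_{n,k}$ has width at least $cm/\log^2(2n/k)$.*
- *Every shallow ReLU network computing $\mathrm{SM}_{n,k}$ has width at least $c\min(m,k)$.*

**Corollary 1.** *If $k=\Omega(n)$, the smallest depth-two threshold circuit for $\mathrm{SM}_{n,k}$ has $\Theta(n-k+1)$ gates. The same holds for the width of shallow ReLU networks.*

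The proof, in Appendix A.2, is a compression argument. Take a random context and copy the pattern from a random position. Round each neuron's weighted sum of the context just finely enough to preserve its output. This costs $O(1)$ bits per neuron on average when $k=n/2$, however large the weights are. The rounded values then determine a context that must contain the pattern, so they must carry almost $k$ bits.

**Unrestricted depth.** In a deep network, earlier neurons can move the threshold of a later one, which can then work at high precision on many shifts. The earlier neurons supply only $S$ bits, however, and this limits the gain.

**Theorem 2 (Deep threshold networks).** *Let $2\log n\le k\le n$. Every threshold network computing $\mathrm{SM}_{n,k}$ has size at least*
$$c\cdot\min\Big\{m,\ \max\Big\{\Big(\frac n{\log n}\Big)^{1/2},\ \Big(\frac k{\log^2n}\Big)^{2/3}\Big\}\Big\}.$$

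In particular, if $m\le(n/\log^2n)^{2/3}$, then the optimal size is $\Theta(m)$ and extra depth saves at most a constant factor. The proof is in Appendix A.3.

## 5 Benefits of Landmarks and Adaptive Filters

We next give two ways to avoid the linear cost.

**Landmarks.** A ReLU neuron can pass a real number on to later layers. We compute signatures of the context at every $B$-th position, and signatures of the pattern at $B$ consecutive offsets. Every shift aligns one of the former with one of the latter, and sorting finds the matches without examining all pairs.

**Theorem 3 (Deep ReLU networks).** *For all $1\le k\le n$, there is a ReLU network of size $O((m/k+\sqrt m)\log^3n)$ and depth $O(\log^2n)$ that computes $\mathrm{SM}_{n,k}$.*

The proof is in Appendix B.1. By Theorems 1 and 2, reaching this size at $k=n/2$ is impossible with one hidden layer, and impossible with threshold neurons at any depth.

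**Adaptive filters.** Now let the weights depend on random bits and on what has already been observed. A *measurement* returns $\langle\alpha,x\rangle+\langle\beta,y\rangle$, where $\alpha,\beta$ have integer entries of magnitude $n^{O(1)}$.

**Theorem 4 (Adaptive measurements).** *For all $1\le k\le n$, there is a randomized adaptive algorithm that makes $(n/k)\log^{O(1)}n$ measurements and, on every input, returns $\mathrm{SM}_{n,k}$ with probability at least $2/3$.*

The proof is in Appendix B.2. Two players who split the input bits can evaluate a measurement by exchanging their partial sums, which takes $O(\log n)$ bits.

**Corollary 2.** *Under every partition of the input bits, $\mathrm{SM}_{n,k}$ has a public-coin protocol of cost $(n/k)\log^{O(1)}n$.*

For $k\ge2$, this matches the $\Omega(n/k)$ worst-partition bound of [9] up to logarithmic factors. It also shows that, at $k=n/2$, simulating a network by a randomized two-party protocol cannot prove more than a polylogarithmic lower bound on its size.

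## 6 Discussion

For long patterns, a shallow network must spend a constant number of neurons on each location, whatever its weights. Deep threshold networks still need polynomially many. Passing real values between layers gives a quadratic saving, and randomized adaptive weights give an exponential one.

**Limitations and future work.** We settle the linear lower bound at depth two, but not at unrestricted depth, where a gap between $\tilde\Omega(n^{2/3})$ and $O(n)$ remains. For $k=o(n)$, Theorem 1 loses a factor $\log^2(2n/k)$. We have no matching lower bound for Theorem 3 on long patterns, and that construction uses high-precision weights, as does the convolutional solution. Our lower bounds concern networks that are correct on all inputs. We have not optimized the power of the logarithm in Theorem 4.

## A Proofs of the Lower Bounds

Throughout, $X$ is uniform on $\{0,1\}^n$, the shift $\sigma$ is uniform on $[m]$ and independent of $X$, and $Y=X^{(\sigma)}$.

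We may assume that $m$ exceeds a large absolute constant, and hence so do $n$ and $k$. Otherwise the claimed bounds reduce to $S\ge1$. This holds because no function $\mathbf 1[\langle a,x\rangle+F(y)\ge0]$ is correct on all four pairs in $\{0^n,1^n\}\times\{0^k,1^k\}$.

### A.1 Neurons That Are Precise at Two Shifts

We use the following case of the Kolmogorov–Rogozin inequality [18]. For all nonzero $v\in\mathbb R^n$ and all $\theta\in\mathbb R$,
$$\Pr\big(|\langle v,X\rangle-\theta|\le1\big)\le C\Big(\sum_i\min(1,v_i^2)\Big)^{-1/2}.\tag{1}$$

**Lemma 1.** *Let $v_0,\dots,v_{n-1},\theta\in\mathbb R^r$ satisfy $\Pr(\|\sum_iX_iv_i-\theta\|_\infty\le1)\ge2^{-f}$. Then there is a set $D\subseteq[n]$ with $|D|\le f$ such that every $v_i$ is within $\ell_\infty$-distance $2$ of a $\{0,\pm1\}$-combination of $(v_j)_{j\in D}$.*

*Proof.* Choose $D$ maximal such that the $2^{|D|}$ subset sums of $(v_j)_{j\in D}$ are pairwise more than $2$ apart. Given the bits of $X$ outside $D$, at most one assignment to the bits in $D$ satisfies the event. Thus $|D|\le f$.

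The approximation is trivial for $i\in D$. For $i\notin D$, maximality gives two distinct subsets of $D\cup\{i\}$ whose sums are within distance $2$. Exactly one of them contains $i$, since otherwise they would contradict the choice of $D$. Rearranging proves the claim. ∎

We call $(v_j)_{j\in D}$ the *generators*. For a neuron with input weights $(w,u)$, put $v^s=w+T^su$, so that
$$\langle w,x\rangle+\langle u,x^{(s)}\rangle=\langle v^s,x\rangle.$$
A shift $s$ is *$f$-tight* for a family $(w_g,u_g)_{g\in\Gamma}$ if there are real numbers $\theta_g$, possibly depending on $s$, with
$$\Pr\big(|\langle v_g^s,X\rangle-\theta_g|\le1\text{ for all }g\in\Gamma\big)\ge2^{-f}.$$

**Lemma 2 (Two shifts).** *Let $f\ge1$, let $s<s'$ both be $f$-tight for $\Gamma$, and put $K=\lceil k/(s'-s)\rceil$.*

*(a) The vector $(\lfloor\langle w_g,x\rangle\rfloor)_{g\in\Gamma}$ takes at most $n^{C(f+|\Gamma|)}$ values on $\{0,1\}^n$.*

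*(b) If $\Gamma$ consists of one pair $(w,u)$, then there is a set $V\subseteq\mathbb Z$ with*
$$\log|V|\le Cf(f+\log K)\qquad\text{and}\qquad\Pr\big(\lfloor\langle w,X\rangle\rfloor\in V\big)\ge1-2^{-f}.$$

*Proof.* Let $p=s'-s$. For each neuron, $v^s-v^{s'}=T^su-T^{s+p}u$. Summing delayed copies gives
$$\sum_{l=0}^{K-1}T^{lp}(v^s-v^{s'})=T^su-T^{s+Kp}u.$$
The last term vanishes on $[s,s+k)$, which contains the support of $T^su$. Therefore
$$w=v^s-\mathbf 1_{[s,s+k)}\sum_{l=0}^{K-1}T^{lp}(v^s-v^{s'}).\tag{2}$$
So $w$ is a signed sum of $2K+1$ delayed and truncated copies of $v^s$ and $v^{s'}$.

(a) Apply Lemma 1 at both shifts, with one coordinate for each neuron in $\Gamma$. This gives at most $2f$ generators in $\mathbb R^\Gamma$. By (2), the vector $(\langle w_g,x\rangle)_g$ is a signed sum of at most $n(2K+1)\le3n^2$ of the vectors to which the lemma was applied. It is therefore within distance $6n^2$ of an integer combination of the generators with coefficients of magnitude at most $3n^2$. After rounding, there are at most $(6n^2+1)^{2f}(12n^2+2)^{|\Gamma|}$ possible values.

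(b) By (1), $\sum_i\min(1,(v_i^s)^2)\le C4^f$. Write $v^s=d+e$ as follows. If $|v^s_i|\le1$, put $d_i=0$. Otherwise let $d_i$ be the combination of generators given by Lemma 1. Then $d$ has at most $C4^f$ nonzero entries, and $\|e\|_2\le C2^f$.

Decompose $v^{s'}$ in the same way and substitute into (2). This gives $w=\bar d+\bar e$ with $\|\bar e\|_2\le CK2^f$. For every $x$, the number $\langle\bar d,x\rangle$ is an integer combination of at most $2f$ generators with coefficients of magnitude at most $CK4^f$. It thus takes at most $(CK4^f)^{2f}$ values.

By Chebyshev's inequality, $\langle\bar e,X\rangle$ lies within $2^{f/2}\|\bar e\|_2\le CK4^f$ of its mean with probability at least $1-2^{-f}$. On that event, $\lfloor\langle w,X\rangle\rfloor$ lies in a fixed set of at most $(CK4^f)^{2f+1}$ integers. ∎

The next lemma says that a short summary of the context reveals little about a random window.

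**Lemma 3.** *If $M$ is a function of $X$ alone, then $H(Y\mid\sigma,M)\ge k-\frac{2k}nH(M)$.*

*Proof.* Put $\delta_i=1-H(X_i\mid X_{<i},M)\ge0$, so that $\sum_i\delta_i=H(M)$. By the chain rule, and since conditioning reduces entropy,
$$H(X^{(s)}\mid M)\ge k-\sum_{i=s}^{s+k-1}\delta_i.$$
Average over $s$. Each index lies in a fraction at most $\min(k,m)/m\le2k/n$ of the windows. ∎

### A.2 Proof of Theorem 1

There are finitely many inputs, so we can perturb the biases to ensure that no $h_g$ vanishes on any input, without changing the computed function. For ReLU networks, first lower the output threshold slightly. Define the *margin* $\mu_g=|h_g(X,Y)|>0$, and put
$$J=\lfloor\log m\rfloor-2,\qquad j_0=\lceil\log(2n/k)\rceil,\qquad\lambda=\log(2n/m).$$
Since $m$ and $k$ are large and $\max(m,k)>n/2$, we have $1\le j_0\le J$.

**Step 1: Resolutions.** For $1\le j\le J$, let $\varepsilon_{g,j}$ be the smallest number with $\Pr(\mu_g\le\varepsilon_{g,j})\ge2^{-j}$. Then
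$$\Pr(\mu_g<\varepsilon_{g,j})<2^{-j}.\tag{3}$$
By averaging, at least $m2^{-j-1}\ge2$ shifts $s$ satisfy
$$\Pr(\mu_g\le\varepsilon_{g,j}\mid\sigma=s)\ge2^{-j-1}.\tag{4}$$
These shifts are $(j+1)$-tight for the pair $(w_g,u_g)/\varepsilon_{g,j}$, and two of them are at least $m2^{-j-2}$ apart. Define
$$Z_{g,j}(x)=\lfloor\langle w_g,x\rangle/\varepsilon_{g,j}\rfloor.$$
Lemma 2(b), with $K\le2^{j+3}n/m$, gives a set $V_{g,j}$ such that
$$\log|V_{g,j}|\le Cj(j+\lambda),\qquad\Pr\big(Z_{g,j}(X)\notin V_{g,j}\big)\le2^{-j}.$$
Call level $j$ *good* for $g$ if $\mu_g\ge\varepsilon_{g,j}$ and $Z_{g,j}(X)\in V_{g,j}$. This fails with probability at most $2^{1-j}$.

**Step 2: Encoding.** The message has two parts. The first part $M$ lists, for each $g$, the value $Z_{g,j_0}(X)$ if it lies in $V_{g,j_0}$, and a blank otherwise. It depends on $X$ alone, and
$$H(M)\le CSj_0(j_0+\lambda).$$

Let $\ell_g$ be the least good level in $\{j_0,\dots,J\}$, or $J+1$ if there is none. The second part $E$ lists every $\ell_g$, together with $Z_{g,\ell_g}(X)$ whenever $j_0<\ell_g\le J$.

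For $j>j_0$, the event $\ell_g=j$ implies that level $j-1$ is not good, so it has probability at most $2^{2-j}$. It follows that $H(\ell_g)\le Cj_02^{-j_0}$, and
$$H(E)\le CS\Big(j_02^{-j_0}+\sum_{j>j_0}2^{-j}j(j+\lambda)\Big)\le CS\,\frac kn\,j_0(j_0+\lambda).$$
We now apply Lemma 3, using $j_0+\lambda\le2j_0\lambda$ and $\lambda/n\le2/m$:
$$H(Y\mid\sigma,M,E)\ge H(Y\mid\sigma,M)-H(E)\ge k-\frac{CSkj_0^2}m.\tag{5}$$

**Step 3: Decoding.** Say that the encoding *fails* if some $\ell_g=J+1$. This event is determined by $E$, and its probability is at most $S2^{1-J}\le16S/m$.

If the encoding does not fail, the message specifies $Z_{g,\ell_g}(X)$ for every $g$. Among all contexts with these values, let $x'$ maximize $\langle a,x'\rangle$, breaking ties by a fixed rule. Then $x'$ is a function of the message, and for every $g$,
$$|h_g(x',Y)-h_g(X,Y)|=|\langle w_g,x'-X\rangle|<\varepsilon_{g,\ell_g}\le\mu_g.$$
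So every hidden neuron has the same sign on $(x',Y)$ as on $(X,Y)$. Also $\langle a,x'\rangle\ge\langle a,X\rangle$. The network accepts $(X,Y)$, so it accepts $(x',Y)$.

By correctness, $Y$ is one of the $m$ windows of $x'$. Hence
$$H(Y\mid\sigma,M,E)\le\log m+\frac{16Sk}m.\tag{6}$$
Since $\log m\le k/2$, inequalities (5) and (6) give $S\ge cm/j_0^2$. This is the first claim.

**Step 4: ReLU activations.** Append to the message the $S$ bits $G_g(X,Y)$. This lowers the bound (5) by at most $S$. In Step 3, choose $x'$ to maximize
$$\Big\langle a+\sum_g\alpha_gG_g(X,Y)\,w_g,\ x'\Big\rangle.$$
The signs of the $h_g$ are again preserved. With these signs and $Y$ fixed, the input to the output threshold is this linear function plus a constant. So $(x',Y)$ is accepted, and the bound (6) holds for the longer message. We obtain
$$\frac12\le\frac Sk+\frac{CSj_0^2}m.$$
Finally, $m/j_0^2\ge c\min(m,k)$. Indeed, if $k>n/2$ then $j_0\le2$, and otherwise $m>n/2$ and $j_0^2\le Cn/k$. This proves the second claim. ∎

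### A.3 Proof of Theorem 2

We may assume $S\le m/128$. Every threshold function of $N$ Boolean variables has a representation with integer weights and threshold of magnitude $2^{O(N\log N)}$ [16]. Use such a representation for each neuron, and lower its threshold by $1/2$. The pre-activations then have the form
$$h_g=\langle w_g,x\rangle+\langle u_g,y\rangle-\theta_g(G_1,\dots,G_{g-1}),\qquad\tfrac12\le|h_g|\le2^{O(n\log n)}.$$
Induction on $g$ gives the following stability property.

(∗) If $|\langle w_g,x'-x\rangle|<|h_g(x,y)|$ for all $g$, then every neuron has the same output on $(x',y)$ as on $(x,y)$.

**The bound $(n/\log n)^{1/2}$.** Take $j=\lceil\log(8S)\rceil$, which is at most $J$. Define $\mu_g$, $\varepsilon_{g,j}$ and $Z_{g,j}$ as in Appendix A.2. Then (3) holds, and for each $g$ two shifts satisfy (4).

The quantity $\theta_g$ takes at most $2^S$ values, so these two shifts are $(S+j+1)$-tight for $(w_g,u_g)/\varepsilon_{g,j}$. By Lemma 2(a), $Z_{g,j}$ takes at most $n^{CS}$ values. Hence $M=(Z_{g,j}(X))_g$ satisfies $H(M)\le CS^2\log n$.

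Fix one context $x'$ for each value of $M$. By (3), with probability at least $7/8$ we have $\mu_g\ge\varepsilon_{g,j}$ for all $g$. In that case (∗) shows that $Y$ occurs in $x'$. Thus
$$H(Y\mid\sigma,M)\le1+\log m+k/8\le3k/4.$$
Lemma 3 now gives $H(M)\ge n/8$, so $S^2\log n\ge cn$.

**The bound $(k/\log^2n)^{2/3}$.** We improve the count by treating many neurons together.

For each shift $s$, classify the contexts $x$ by the values of $G_g$ and $\lfloor\log|h_g|\rfloor$ on $(x,x^{(s)})$, over all $g$. There are at most $2^f$ classes, where $f=CS\log n$. Let $A_s$ be a largest class, so that its density is at least $2^{-f}$. On $A_s$, each $\theta_g$ is constant, and there are numbers $\varepsilon_g(s)$ with
$$\varepsilon_g(s)\le|h_g(x,x^{(s)})|<2\varepsilon_g(s).\tag{7}$$

We claim that there are a shift $s$ and a set $P$ of at most $4\sqrt S$ other shifts such that every neuron $g$ has a *partner* $s'\in P$ with $\varepsilon_g(s')\le\varepsilon_g(s)$.

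To see this, let each neuron order the shifts by increasing $\varepsilon_g$, breaking ties by index. Draw distinct shifts $s,s_1,\dots,s_t$ uniformly at random, where $t=\lceil\sqrt S\rceil$. The expected number of neurons that rank $s$ first within this sample is $S/(t+1)\le\sqrt S$. So with probability at least $1/2$, there are at most $2\sqrt S$ such neurons. With probability at least $1-S/m>1/2$, no neuron ranks $s$ first among all $m$ shifts.

Fix a sample with both properties. Let $P$ consist of $s_1,\dots,s_t$ and, for each of those at most $2\sqrt S$ neurons, the shift that it ranks first overall. This proves the claim.

Assign each neuron one partner, and let $\Gamma$ be the group assigned to some $s'\in P$. By (7), the sets $A_s$ and $A_{s'}$ show that both $s$ and $s'$ are $f$-tight for the family
$$\big((w_g,u_g)/(2\varepsilon_g(s))\big)_{g\in\Gamma}.$$
Apply Lemma 2(a) to each group. Halving the rounding step multiplies the number of values by at most $2^S$. Therefore the map
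$$\Phi(x)=\big(\lfloor\langle w_g,x\rangle/\varepsilon_g(s)\rfloor\big)_{g=1}^S$$
takes at most $2^Sn^{C(f|P|+S)}\le2^{CS^{3/2}\log^2n}$ values.

Fix one context for each value of $\Phi$. For $x\in A_s$, (7) and (∗) show that $x^{(s)}$ occurs in the context fixed for $\Phi(x)$. The members of $A_s$ have at least $2^{k-f}$ distinct windows at $s$, and each fixed context has at most $m$ windows. Hence
$$2^{k-f}\le m\,2^{CS^{3/2}\log^2n},$$
which gives $k\le CS^{3/2}\log^2n$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 3

**Signatures.** Let $B=\min(k,\lceil\sqrt m\rceil)$. The landmarks are the positions $a\in\{0,B,\dots,B\lceil(m-1)/B\rceil\}$. Every shift is uniquely of the form $a-r$, with $a$ a landmark and $r\in[B]$. In this proof, set $x_i=2$ for $i\notin[n]$, so that a window leaving the context never matches. Define the affine functions
$$L_a=\sum_{i=1}^k4^{-i}x_{a-i},\qquad R_a=\sum_{i=1}^k4^{-i}x_{a+i-1},$$
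$$L'_r=\sum_{i=1}^r4^{-i}y_{r-i},\qquad R'_r=\sum_{i=1}^{k-r}4^{-i}y_{r+i-1}.$$

The number $4^r(L_a-L'_r)$ is an integer plus a remainder in $[0,2/3]$. The integer is zero exactly when the $r$ symbols before $a$ equal the first $r$ symbols of $y$. The same reasoning applies on the right. So $a-r$ is an occurrence if and only if
$$-\tfrac16<4^r(L_a-L'_r)<\tfrac56\qquad\text{and}\qquad-\tfrac16<4^{k-r}(R_a-R'_r)<\tfrac56,$$
and the endpoints are never attained.

Occurrences are thus incidences between the points $(L_a,R_a)$ and $B$ rectangles. By inclusion–exclusion, their number is a signed sum, over the $4B$ corners, of the number of points below and to the left of each corner.

Form a record $(\alpha,\beta,p,q)$ for each point and each corner, where $(\alpha,\beta)$ are its coordinates. Points have $(p,q)=(1,0)$, and corners have $p=0$ and $q=\pm1$ according to their sign. Pad with zero records to a power of two $N=O(m/k+\sqrt m)$. The number of occurrences is
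$$\sum_{i,j}p_iq_j\,\mathbf 1[\alpha_i<\alpha_j]\,\mathbf 1[\beta_i<\beta_j].\tag{8}$$

**Gadgets.** Write $z_+=\max(z,0)$. All quantities take finitely many values. So for a large enough constant $\Lambda$, depending on $n$, and any bit $b$,
$$\mathbf 1[z>0]=(\Lambda z)_+-(\Lambda z-1)_+,\qquad bz=(z-\Lambda(1-b))_+-(-z-\Lambda(1-b))_+.$$
A comparison and conditional swap of two records therefore costs $O(1)$ neurons. Batcher's network [6] sorts $N$ records with $O(N\log^2N)$ comparators in depth $O(\log^2N)$.

**Counting.** Sort the records by $\alpha$. Ties do not matter, since a point and a corner never share a coordinate. Each pair of positions $i<j$ is split between the two halves of exactly one dyadic block.

For every dyadic block in parallel, copy its records, set $q=0$ in the left half and $p=0$ in the right half, and sort by $\beta$. In the new order, the block contributes $\sum_jq_j\sum_{i<j}p_i$ to (8). The prefix sums are linear, and each product costs $O(1)$ neurons because $q_j$ is a difference of two bits.

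The output neuron tests whether the total is at least $1/2$. The size is $O(N\log^3N)$ and the depth is $O(\log^2N)$. ∎

### B.2 Proof of Theorem 4

We may assume that $n$ is large. Norms are Euclidean. A vector is *accessible* if it has length $O(n)$ and each of its entries is a permitted measurement of the input. Every subroutine below has failure probability at most $n^{-10}$.

We use the norm sketch of [1]. For any fixed $v$, its inner products with $O(\eta^{-2}\log(1/\delta))$ random sign vectors give an estimate of $\|v\|^2$ within a factor $1\pm\eta$, with probability at least $1-\delta$. In particular, we can test whether an accessible vector is zero. With polylogarithmically many measurements, we can therefore verify a given shift, or find the first or last nonzero entry in an interval by binary search.

**Lemma 4 (All correlations at once).** *Let $a,b$ be accessible vectors supported in $[n]$, and let $1/n\le\eta\le1$. Then $(\eta^{-1}\log n)^{O(1)}$ measurements suffice to estimate $\langle T^ta,b\rangle$ within $\eta\|a\|\|b\|$, simultaneously for all $t\in[n]$.*

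*Proof.* We may assume $a\ne0$. Let $N\in[2n,4n]$ be a power of two, and use the unitary Fourier transform on $\mathbb Z_N$. For a suitable root of unity $\omega$,
$$\langle T^ta,b\rangle=\sum_\xi\omega^{t\xi}\,\hat a(\xi)\,\overline{\hat b(\xi)}.$$
Round the real and imaginary parts of the Fourier matrix to multiples of $1/\lceil100N/\eta\rceil$, and call the resulting transforms $\tilde a,\tilde b$. The matrix changes by at most $\eta/100$ in operator norm, so the sum changes by at most $\eta\|a\|\|b\|/10$. After scaling, the real and imaginary parts of $\tilde a$ and $\tilde b$ are accessible.

Fix the randomness of a norm sketch. By a union bound, we may assume that it is accurate within a factor $1\pm1/(4\log N)$ on the restriction of $\tilde a$ to every dyadic interval.

Sample a frequency $\xi$ by descending the dyadic tree, choosing each half with probability proportional to its estimated squared norm. This evaluates the sketch on only $2\log N$ intervals. It also reveals the probability $\pi(\xi)$ of the chosen leaf, and
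$$\pi(\xi)\ge\frac{|\tilde a(\xi)|^2}{2\|\tilde a\|^2}.$$

Now measure $\tilde a(\xi)$ and $\tilde b(\xi)$. For each $t$, the quantity $\omega^{t\xi}\tilde a(\xi)\overline{\tilde b(\xi)}/\pi(\xi)$ is an unbiased estimate of the rounded sum, and its second absolute moment is at most $2\|\tilde a\|^2\|\tilde b\|^2$. A median of means of the real parts, over $O(\eta^{-2}\log n)$ samples, is accurate for all $t$ by a union bound. ∎

**Parameters.** Set
$$L=\lceil3\log n\rceil,\qquad\eta=\frac1{16L^2},\qquad U=\Big\lceil\frac{2\ln n}\eta\Big\rceil,\qquad R=\Big\lfloor\frac k{10U}\Big\rfloor.$$
If $R=0$, then $k$ is polylogarithmic and we read the whole input. Otherwise, split $[m]$ into $O(Un/k)$ intervals of at most $R$ shifts. It suffices to handle one such interval $\Sigma$ with polylogarithmically many measurements.

Let $s_0=\min\Sigma$ and $z=\lfloor k/2\rfloor$, and put $I_j=[z-jR,z+jR]$. For a lag $1\le p<R$, define the filtered strings
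$$y^p_i=y_i-y_{i+p}\quad(i\in[k-p]),\qquad x^p_i=x_i-x_{i+p}\quad(i\in[n-p]).$$
Both are accessible, and $I_{U+1}\subseteq[k-p]$. If $t$ is an occurrence, then $x^p_{i+t}=y^p_i$ for all $i\in[k-p]$.

We maintain a candidate set $\mathcal C\subseteq\Sigma$ that contains an occurrence whenever $\Sigma$ does. Initially $\mathcal C=\Sigma$. Once $|\mathcal C|\le1$, we verify the remaining candidate, if any, and stop. Until then, each round draws a uniformly random ordered pair of distinct candidates, lets $p$ be their distance, and tests whether $y^p$ vanishes on $I_1$. The round is *periodic* if it does, and *regular* otherwise.

**Periodic rounds.** Suppose first that $y^p\ne0$. Choose a side of $z$ on which $y^p$ has a nonzero entry, and let $\beta$ be the nearest such index. For an occurrence $t\in\Sigma$, we have $z+s_0-t\in I_1$. So the nearest nonzero entry of $x^p$ on the same side of $z+s_0$ is at $\beta+t$. Locating both entries leaves at most one candidate, and we finish.

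Suppose instead that $y^p=0$, so that $p$ is a period of $y$. Let $q$ be the greatest common divisor of all periods found so far for $\Sigma$. The Fine–Wilf theorem [8] says that a word with periods $p_1,p_2$ and length at least $p_1+p_2$ has period $\gcd(p_1,p_2)$. So $q$ is a period of $y$.

For every occurrence $t\in\Sigma$, the interval $[t,t+k-q)$ then lies in the maximal run of zeros of $x^q$ containing $z+s_0$. Find this run, which may be empty, and discard the candidates that fail the condition. Two remaining candidates that are congruent modulo $q$ have identical windows, so keep only one from each class.

No later lag is a multiple of $q$. Each further round of this kind therefore at least halves $q$, and there are $O(\log n)$ periodic rounds in total.

**Regular rounds.** Let $e_j=\|\mathbf 1_{I_j}y^p\|^2$. Since $e_1\ge1$ and $e_{U+1}\le n<(1+\eta)^U$, some $j\le U$ has $e_{j+1}\le(1+\eta)e_j$. Using norm estimates of relative error $\eta/10$, we find $j\le U$ with $e_{j+1}\le(1+2\eta)e_j$. Put
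$$a=\mathbf 1_{I_j}y^p,\qquad b=\mathbf 1_{I_j+\Sigma}\,x^p,\qquad\rho_t=\frac{\|T^ta-b\|^2}{\|a\|^2}.$$
If $t\in\Sigma$ is an occurrence, then $b=T^t(\mathbf 1_{I'}y^p)$ for an interval $I'$ with $I_j\subseteq I'\subseteq I_{j+1}$. Hence $\rho_t\le2\eta$ and $\|b\|^2\le(1+2\eta)\|a\|^2$.

If the estimate of $\|b\|^2$ exceeds twice that of $\|a\|^2$, there is no occurrence, and we discard all candidates. Otherwise $\|b\|^2\le3\|a\|^2$. Norm sketches and Lemma 4 then estimate every $\rho_t$ within $\eta/2$, and we discard $t$ if its estimate exceeds $3\eta$. No occurrence is discarded, and every survivor satisfies
$$\|T^ta-b\|\le2\sqrt\eta\,\|a\|=\frac{\|a\|}{2L}.\tag{9}$$

**Progress.** For the analysis, run $L$ independent copies of a round from the same set $\mathcal C$. Copy $l$ draws the pair $(t_l,t'_l)$, with lag $p_l$. We claim that if all copies are regular and all their estimates are accurate, then some copy $j$ discards $t_l$ or $t'_l$ for some $l\ne j$.

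Since $2^L>Ln+1$, two distinct subsets of the copies have the same sum of lags. Hence, for some $j$,
$$p_j=\sum_{l\ne j}\epsilon_lp_l\qquad\text{with }\epsilon_l\in\{0,\pm1\}.$$
Let $a\ne0$ be the vector used by copy $j$, and suppose that this copy keeps $t_l$ and $t'_l$ for all $l\ne j$. By (9), $\|T^{\pm p_l}a-a\|\le\|a\|/L$ for these $l$. Delays are isometries, so the triangle inequality gives
$$\|T^{p_j}a-a\|\le\|a\|.$$

On the other hand, any three bits satisfy $(y_i-y_{i+p})(y_{i+p}-y_{i+2p})\le0$. Hence $\langle T^{p_j}a,a\rangle\le0$, and so $\|T^{p_j}a-a\|\ge\sqrt2\,\|a\|$. This contradiction proves the claim.

Now consider the events "copy $j$ is periodic or discards $t_l$" for $j\ne l$, and the same events with $t'_l$ in place of $t_l$. There are fewer than $2L^2$ of them, and by symmetry they have equal probability. By the claim, their union has probability at least $1/2$. So each has probability at least $1/(4L^2)$.

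The candidate $t_l$ is uniform on $\mathcal C$ and independent of copy $j$. A single round therefore satisfies
$$\mathbb E\big[|\mathcal C_{\rm new}|\cdot\mathbf 1[\text{the round is regular}]\big]\le\Big(1-\frac1{4L^2}\Big)|\mathcal C|.$$
By iteration and Markov's inequality, within $O(L^2\log n)$ rounds we either stop or reach a periodic round, except with probability $n^{-10}$.

There are $O(\log n)$ periodic rounds, so we may cut the procedure off after $O(\log^4n)$ rounds. Each round uses $\log^{O(1)}n$ measurements. A union bound over all intervals and subroutine calls shows that the total error probability is below $1/3$. ∎
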